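\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Backstepping boundary control of reaction-diffusion equations on disks and $n$-balls with reaction coefficients in $L^p$, $p>n/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backstepping controllers for reaction-diffusion equations on disks and $n$-balls are available when the reaction coefficient is constant or a sufficiently regular function of the radius. This paper treats coefficients that have no symmetry and may be unbounded. For $n\ge2$, Dirichlet actuation on the whole boundary, and any real coefficient in $L^p$ with $p>n/2$, we construct an invertible transformation, of Volterra type in the radius, that maps the plant to a heat equation with any prescribed damping. The resulting full-state feedback gives exponential stability in $L^2$. The exponent is sharp: for some radial coefficient in $L^{n/2}$ no such transformation exists. The construction also admits stronger singularities at the center. For nonnegative, nonincreasing radial coefficients that obey a Hardy-type inequality, this leads to a necessary and sufficient condition, which on the unit disk reads $\int_0^1\lambda(r)\,r\log(e/r)\,dr<\infty$. The kernel equation is solved by successive approximations in a space of entire functions of the wavenumber, where a zero of high order makes the series converge for coefficients of any size.
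\end{abstract}

\section{Introduction}

The backstepping method \cite{KS} gives explicit boundary controllers for constant-coefficient reaction-diffusion equations on balls of any dimension \cite{VKball}. For varying coefficients, Vazquez and Krstic \cite{VKdisk} solved the problem on a disk when both the coefficient and the state depend only on the radius, and later obtained a counterpart on the sphere \cite{VKsphere}. Vazquez, Zhang, Qi and Krstic \cite{VZQK} removed the symmetry of the state, in every dimension, for coefficients that are even analytic functions of the radius. Other geometries are considered in \cite{LX,V25,Bel}. These designs rest on a reduction to one-dimensional problems, and the survey \cite{survey} lists a theory free of such a reduction among the open problems. The related literature on transformation operators for Bessel equations allows unbounded radial potentials, one angular mode at a time \cite{Hol,KT}. Modal methods, such as \cite{Barbu,XXZ}, stabilize multidimensional parabolic equations by a different route, without a Volterra transformation to a prescribed target.

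In this work we remove the symmetry of the state, the symmetry of the coefficient, and the boundedness of the coefficient, and we find where the method stops. With full boundary actuation, a backstepping transformation exists on the $n$-ball for every real coefficient in $L^p$, $p>n/2$. On the disk this means any $p>1$, which covers, for instance, finitely many singularities $|x-x_i|^{-\beta}$ with $\beta<2$, placed anywhere in the closed disk. For $p=n/2$ the statement is false. For nonnegative, nonincreasing radial coefficients that obey a Hardy-type inequality, we obtain an exact integral criterion.

Since the angular modes are coupled, we do not separate variables. We apply the unknown transformation to superpositions of plane waves of wavenumber $k$. The Volterra property then follows from conditions on an entire function of $k$: its growth, its parity, and its order of vanishing at $k=0$. This viewpoint comes from inverse scattering. Faddeev \cite{Fad} introduced multidimensional transformation operators that are triangular with respect to half-spaces, and Newton \cite{New} obtained a three-dimensional ``regular solution'' from a Riemann--Hilbert problem in $k$. Our integral operator, an outgoing resolvent corrected by a Cauchy integral, is a linearized form of Newton's idea. We estimate it with the uniform Sobolev inequality of Kenig, Ruiz and Sogge \cite{KRS} and with Kato's smoothing argument \cite{Kato}. The main technical step is to show that this operator preserves the order of a zero at $k=0$ and is small on functions with a zero of high order. This is what allows coefficients of arbitrary size, with no spectral hypothesis.

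Section~\ref{sec-plant} describes the plant and states the results. Section~\ref{sec-design} derives the control law and proves stability, assuming that the kernel equation can be solved. Section~\ref{sec-kernel} solves it. Section~\ref{sec-sharp} proves sharpness, and Section~\ref{sec-concl} contains closing remarks.

\section{Reaction-Diffusion System on an $n$-Ball}\label{sec-plant}

Let $n\ge2$ and $B_r=\{x\in\R^n:|x|<r\}$. After a change of scale the domain is $B=B_1$, with boundary $S$. Consider
\begin{align}
u_t&=\epsilon\Delta u+\lambda(x)u &&\text{in }B,\label{plant}\\
u(t,\cdot)&=U(t,\cdot)&&\text{on }S,\label{bc}
\end{align}
where $\epsilon>0$, $\lambda$ is real, and $U$ is the actuation. Our starting point is the following result.

\begin{thm}[Vazquez and Krstic \cite{VKdisk}]\label{th-old}
Let $n=2$, let $\lambda$ be a continuous function of $r=|x|\in[0,1]$, and consider only initial conditions that do not depend on the angle. There is a bounded kernel $K(r,\rho)$ such that the feedback $U(t)=\int_0^1K(1,\rho)u(t,\rho)\,d\rho$ makes \eqref{plant}--\eqref{bc} well posed and exponentially stable in $L^2$.
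\end{thm}

To describe our class of coefficients, set
\[
\ell(r)=1+\log_+(1/r)\quad\text{if }n=2,\qquad \ell(r)=1\quad\text{if }n\ge3 .
\]
With $a_j=2^{-j}$ and $\Omega_j=\{a_j/2<|x|\le a_j\}$, define
\begin{equation}\label{norm}
[\lambda]_p=\sum_{j=0}^\infty \ell(a_j)\,a_j^{2-n/p}\,\|\lambda\|_{L^p(\Omega_j)} .
\end{equation}
If $p>n/2$, this sum is finite for every $\lambda\in L^p(B)$. It is also finite when
\[
|\lambda(x)|\le C|x|^{-2}\log^{-\alpha}(e/|x|),\qquad \alpha>2\ \ (n=2),\qquad \alpha>1\ \ (n\ge3).
\]

A bounded operator $\mathcal A$ on $L^2(B)$ is called \emph{triangular} if, for every $r$, $u=0$ on $B_r$ implies $\mathcal Au=0$ on $B_r$. It is called a \emph{Volterra operator} if it is triangular and compact. This is the operator form of $\int_{|y|\le|x|}K(x,y)u(y)\,dy$, with a kernel that may be a distribution.

A \emph{solution} of \eqref{plant}--\eqref{bc} with initial condition $u_0$ is a function $u\in C([0,\infty);L^2(B))\cap L^2_{\rm loc}([0,\infty);H^1(B))$ that satisfies \eqref{bc} for almost every $t$ and
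\begin{equation}\label{weak}
u(t)-u_0=(\epsilon\Delta+\lambda)\int_0^tu(s)\,ds
\end{equation}
for every $t\geq0$. Differential equations are understood in the sense of distributions. Let $\Lambda_1$ be the first Dirichlet eigenvalue of $-\Delta$ on $B$. We can now state the main result.

\begin{thm}\label{th-main}
Let $n\ge2$ and $c\ge0$, and let $\lambda$ be real with $[\lambda]_p<\infty$ for some $p>n/2$. There is a Volterra operator $\cK$ on $L^2(B)$, also compact on $H^1(B)$, such that $T=I-\cK$ is invertible on both spaces, $T^{-1}$ is triangular, and the following hold.
\begin{enumerate}[(a)]
\item For $u\in H^1(B)$ and $f\in L^2(B)$,
\begin{equation}\label{equiv}
(\epsilon\Delta+\lambda)u=f\quad\Longleftrightarrow\quad(\epsilon\Delta-c)Tu=Tf .
\end{equation}
\item Under the feedback law
\begin{equation}\label{law}
U(t,\cdot)=\big(\cK u(t)\big)\big|_S,
\end{equation}
system \eqref{plant}--\eqref{bc} has a unique solution for every $u_0\in L^2(B)$, and
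\begin{equation}\label{decay}
\|u(t)\|_{L^2(B)}\le \|T\|\,\|T^{-1}\|\,e^{-(c+\epsilon\Lambda_1)t}\|u_0\|_{L^2(B)} .
\end{equation}
\item If $\lambda\in L^p(B)$, then $u\mapsto(\cK u)|_S$ is bounded from $H^\sigma(B)$ to $L^2(S)$ for some $\sigma<1/2$.
\item If $\lambda$ is radial, then $\cK$ commutes with rotations.
\end{enumerate}
\end{thm}

In general the law \eqref{law} is defined on $H^1(B)$, and we do not claim that it is bounded on $L^2(B)$. Since $C_c^\infty(B)$ is dense in $H^\sigma(B)$ for $\sigma<1/2$, part (c) says that for $L^p$ coefficients it contains no boundary terms. Remark~\ref{rem-old} explains how the controller of Theorem~\ref{th-old} is recovered.

The next result is a converse for radial coefficients. We assume the Hardy-type inequality
\begin{equation}\label{hardy}
\int_B\lambda v^2\le\vartheta\epsilon\int_B|\nabla v|^2+C_\lambda\int_Bv^2\qquad\text{for all real }v\in H^1(B),
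\end{equation}
with some $\vartheta<1$ and $C_\lambda\ge0$, which makes the uncontrolled plant well posed.

\begin{thm}\label{th-nec}
Let $n\ge2$ and let $\lambda=\lambda(r)\ge0$ satisfy \eqref{hardy}. Suppose that, for some $c\in\R$, the implication ``$\Rightarrow$'' in \eqref{equiv} holds for a bounded invertible operator $T$ on $L^2(B)$ with triangular inverse. Then
\begin{equation}\label{kato}
\int_0^1\lambda(r)\,r\,\ell(r)\,dr<\infty .
\end{equation}
\end{thm}

\begin{cor}\label{cor}
Let $n\ge2$ and $c\ge0$.
\begin{enumerate}[(a)]
\item Let $\lambda(r)$ be nonnegative and nonincreasing, and assume \eqref{hardy}. A transformation as in Theorem~\ref{th-main} exists if and only if \eqref{kato} holds.
\item There is a radial $\lambda\in L^{n/2}(B)$ satisfying \eqref{hardy} for which no such transformation exists.
\end{enumerate}
\end{cor}

Condition \eqref{kato} is the radial form, at the origin, of the Kato condition for Schr\"odinger operators \cite{AS}. The negative results concern the existence of the transformation. They do not assert that the plant cannot be stabilized by other means.

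\section{Control law design and closed-loop stability}\label{sec-design}

\subsection{Target system and kernel equation}

The target system is
\begin{equation}\label{target}
w_t=\epsilon\Delta w-cw\ \text{ in }B,\qquad w=0\ \text{ on }S .
\end{equation}
Put $V=(\lambda+c)/\epsilon$ in $B$ and $V=0$ outside, and let $V_j=V\mathbf 1_{\Omega_j}$. Then $[V]_p<\infty$. By H\"older's inequality this remains true when $p$ is decreased, so we assume $n/2<p<n/2+1/3$. Define
\[
\frac1q=\frac12-\frac1{2p},\qquad \delta=2-\frac np\in\Big(0,\frac12\Big),\qquad \gamma=\frac nq=\frac{n-2+\delta}2 .
\]
With primes denoting conjugate exponents, $1/q'=1/q+1/p$. Note that $\gamma=\delta/2$ if $n=2$, and $\gamma>\delta$ if $n\ge3$. The symbol $\lesssim$ hides constants that depend only on $n$ and $p$.

\begin{lemma}\label{lem-mult}
For $0<a\le1$,
\begin{equation}\label{sob}
\|v\|_{L^q(B_a)}\lesssim \ell(a)^{1/2}a^{\delta/2}\|v\|_{H^1(B)} .
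\end{equation}
Moreover, multiplication by $V$ is compact from $H^1(B)$ to $H^{-1}(B)$.
\end{lemma}

\begin{proof}
For $n\ge3$ we have $q<2n/(n-2)$, and \eqref{sob} follows from the H\"older and Sobolev inequalities. For $n=2$, let $\bar v(r)$ be the mean of $v$ on the circle of radius $r$. Cauchy--Schwarz gives $|\bar v(r)-\bar v(1)|\lesssim\log^{1/2}(1/r)\|\nabla v\|_{L^2}$, so the mean of $v$ on $B_a$ is $\lesssim\ell(a)^{1/2}\|v\|_{H^1}$ in modulus. By the scaled Sobolev--Poincar\'e inequality, the $L^q(B_a)$ distance from $v$ to this mean is $\lesssim a^{2/q}\|\nabla v\|_{L^2}$. Since $2/q=\delta/2$, \eqref{sob} follows.

Hence $\int|V_juv|\lesssim\ell(a_j)a_j^\delta\|V_j\|_{L^p}\|u\|_{H^1}\|v\|_{H^1}$, and $\sum_jV_j$ converges in operator norm. Each term is compact because $H^1(B)$ embeds compactly in $L^q(B)$.
\end{proof}

It is convenient to construct first the inverse transformation $u=w+\cL w$. Formally, its kernel must satisfy
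\[
\Delta_xL-\Delta_yL+V(x)L=-V(x)\,\delta_0(x-y),\qquad L(x,y)=0\ \text{ for }|y|>|x|,
\]
where $\delta_0$ is the Dirac mass. The precise statement, proved in Section~\ref{sec-kernel}, is as follows.

\begin{prop}\label{prop}
There is a real Volterra operator $\cL$ on $L^2(B)$, also compact on $H^1(B)$, such that
\begin{equation}\label{inter}
(\Delta+V)(I+\cL)w=(I+\cL)\Delta w
\end{equation}
for all $w\in C^\infty(\overline B)$. If $V\in L^p$, then $\cL$ is bounded from $H^{1/2-\delta/16}(B)$ to $H^{1/2+\delta/16}(B)$. If $V$ is radial, then $\cL$ commutes with rotations.
\end{prop}

By dilation and mollification, any $w\in H^1(B)$ with $\Delta w\in L^2(B)$ is the $H^1$ limit of functions in $C^\infty(\overline B)$ whose Laplacians converge in $L^2$. By Lemma~\ref{lem-mult}, \eqref{inter} therefore holds for all such $w$.

\subsection{Inverting the transformation}

We use a standard argument for compact triangular operators (cf.\ \cite{Rin}). Since $\cL$ is compact, $\|\mathbf 1_\Omega\cL\|\le1/2$ for every sufficiently thin shell $\Omega=\{r_1\le|x|<r_2\}$. Partition $B$ into finitely many such shells. Then $I+\cL$ is block lower triangular with invertible diagonal blocks, so it has a block lower triangular inverse $T$. Any given sphere can be made an interface of the partition, so $T$ is triangular.

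On $H^1(B)$, the operator $I+\cL$ is an injective compact perturbation of the identity, hence invertible. Therefore
\[
\cK=I-T=\cL T
\]
is a Volterra operator that is also compact on $H^1(B)$.

\subsection{Proof of Theorem~\ref{th-main}}

Consider the map
\[
\mathcal B:H^1(B)\to H^{-1}(B)\times H^{1/2}(S),\qquad \mathcal Bu=\big((\Delta+V)u,\ (Tu)|_S\big).
\]
It is a compact perturbation of the isomorphism $u\mapsto(\Delta u,u|_S)$, so it is Fredholm of index zero. Given $h\in L^2(B)$ and $b\in H^{1/2}(S)$, let $w\in H^1(B)$ solve $\Delta w=Th$, $w|_S=b$. By \eqref{inter}, $\mathcal B(T^{-1}w)=(h,b)$. The range of $\mathcal B$ is thus dense as well as closed, so $\mathcal B$ is onto, and hence injective.

Consequently, every $u\in H^1(B)$ with $(\Delta+V)u=h\in L^2(B)$ has the form $T^{-1}w$ with $\Delta w=Th$. The converse is \eqref{inter}. Taking $h=(f+cu)/\epsilon$ proves (a).

The law \eqref{law}, combined with \eqref{bc}, says exactly that $(Tu(t))|_S=0$. Apply (a) to \eqref{weak}, and recall that $T$ is invertible on $L^2(B)$ and on $H^1(B)$. It follows that $u$ solves the closed-loop system if and only if $w=Tu$ solves \eqref{target}, in the same sense, with $w(0)=Tu_0$. The latter problem has a unique solution, and $\|w(t)\|_{L^2}\le e^{-(c+\epsilon\Lambda_1)t}\|w(0)\|_{L^2}$. This proves (b).

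By interpolation, $T$ is bounded on $H^{\sigma}(B)$ with $\sigma=1/2-\delta/16$. Parts (c) and (d) now follow from $\cK=\cL T$, Proposition~\ref{prop} and the trace theorem.\qed

\begin{rem}\label{rem-old}
Take $c=0$ in the setting of Theorem~\ref{th-old}, and let $w=J_0(k|x|)$. Triangularity and compactness give $\|\cL w\|_{L^2(B_r)}\le\|\mathbf 1_{B_r}\cL\|\,\|w\|_{L^2(B_r)}=o(r)$. So $(I+\cL)w$ is the regular radial solution of $(\Delta+V+k^2)u=0$ with $u(0)=1$. The inverse transformation of \cite{VKdisk} has the same property, and these functions $w$ span a dense set of radial states. The two transformations thus agree on radial states.
\end{rem}

\section{Solvability of the kernel equation}\label{sec-kernel}

This section proves Proposition~\ref{prop}.

\subsection{From the kernel equation to an equation in the wavenumber}

For $k\in\C$ and $g\in L^2(S)$, let
\[
E(k)g(x)=\int_Se^{ik\theta\cdot x}g(\theta)\,d\theta,\qquad (Jg)(\theta)=g(-\theta).
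\]
Then $(\Delta+k^2)E(k)g=0$ and $E(-k)=E(k)J$. We look for $\Phi(k)=(I+\cL)E(k)$, which has to solve $(\Delta+k^2+V)\Phi(k)=0$.

For $\im k\ge0$, $k\ne0$, let $R(k)$ be convolution with
\[
G_k(x)=\frac i4\Big(\frac{k}{2\pi|x|}\Big)^{n/2-1}H^{(1)}_{n/2-1}(k|x|).
\]
This is $(-\Delta-k^2)^{-1}$ for $\im k>0$, and its boundary value for real $k$. The standard bound $|H^{(1)}_\nu(z)|\le C e^{-\im z}(1+|z|^{-\nu-\delta/2})$, valid for $\nu\ge0$ and $\im z\ge0$, gives
\begin{equation}\label{green}
|G_k(x)|\lesssim\big(|k|^{-\delta/2}+|k|^{n/2}\big)\,e^{-|x|\im k}\,|x|^{2-n-\delta/2},\qquad |x|\le3 .
\end{equation}
The last factor lies in $L^{p'}(B_3)$, because $n/p'=n-2+\delta$. By Young's inequality and dominated convergence, $R(k):L^{q'}(B)\to L^q(B_2)$ is holomorphic for $\im k>0$ and norm continuous up to $\R\setminus\{0\}$. For real $k\neq0$, Stone's formula reads
\begin{equation}\label{stone}
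R(k)-R(-k)=2\pi i\,b_n\sgn(k)|k|^{n-2}E(k)E(k)^*,\qquad b_n=\tfrac12(2\pi)^{-n}.
\end{equation}

\begin{lemma}\label{lem-res}
For real $k\ne0$, $a>0$, and $f\in L^{q'}$ vanishing outside $B_a$,
\begin{align}
\|E(k)\|_{L^2(S)\to L^q(\R^n)}&\lesssim|k|^{-\gamma},\label{Ebound}\\
|k|^\gamma\|R(k)f\|_{L^q(\R^n)}&\lesssim(|k|+1/a)^{\gamma-\delta}\|f\|_{L^{q'}}.\label{Rbound}
\end{align}
\end{lemma}

\begin{proof}
For $n\ge3$ and $2/(n+1)\le1/q'-1/q=1/p\le2/n$, the inequality of \cite{KRS} states that
\[
\|(-\Delta-z)^{-1}\|_{L^{q'}(\R^n)\to L^q(\R^n)}\lesssim|z|^{n/(2p)-1},\qquad z\in\C\setminus[0,\infty).
\]
Passing to boundary values, we get
\begin{equation}\label{krs}
\|R(k)\|_{L^{q'}(\R^n)\to L^q(\R^n)}\lesssim|k|^{-\delta}.
\end{equation}
For $n=2$ we have $\|G_k\|_{L^s(\R^2)}=C_s|k|^{-2/s}$ for $4<s<\infty$. Since $p'>4$, \eqref{krs} then follows from Young's inequality. Now \eqref{stone} and \eqref{krs} give $\|E(k)E(k)^*\|\lesssim|k|^{-2\gamma}$, which is \eqref{Ebound}.

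Estimate \eqref{krs} implies \eqref{Rbound} if $n\ge3$, because $\gamma>\delta$, and also if $|k|\ge1/a$. In the remaining case $n=2$, $|k|<1/a$, use $\|R(k)f\|_{L^q}\le\|G_k\|_{L^q}\|f\|_{L^1}\lesssim|k|^{-\gamma}a^\gamma\|f\|_{L^{q'}}$ and $\gamma-\delta=-\gamma$.
\end{proof}

For a bounded operator $F:L^2(S)\to L^q(B_2)$ and $0<a\le2$, let $\|F\|_{(a)}$ be its norm as a map into $L^q(B_a)$. Let $\cX$ be the space of entire functions $\Phi$ with values in these operators such that $\Phi(-k)=\Phi(k)J$ and
\[
\|\Phi\|_\cX=\sup_{k\in\C}\,|k|^\gamma\,\big\|e^{-|x||\im k|}\Phi(k)\big\|_{(2)}<\infty .
\]
By the maximum principle, convergence in $\cX$ implies locally uniform convergence, and $\cX$ is a Banach space. For an integer $N\ge0$, let $\cX_N$ be the closed subspace where $\Phi(k)=O(k^N)$. Throughout, $O(k^m)$ refers to $k\to0$.

\begin{lemma}\label{lem-X}
\begin{enumerate}[(a)]
\item $E\in\cX$.
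\item For $\Phi\in\cX_N$, $0<a\le2$ and real $k$,
\begin{equation}\label{local}
\|\Phi(k)\|_{(a)}+a^{-1}\|\Phi'(k)\|_{(a)}\lesssim\Big(|k|+\frac{N+1}a\Big)^{-\gamma}\|\Phi\|_\cX .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The function $k^\gamma e^{ik|x|}E(k)$ is holomorphic and polynomially bounded in the upper half-plane, and it is bounded on $\R$ by \eqref{Ebound}. By the Phragm\'en--Lindel\"of theorem it is bounded. Parity covers the lower half-plane, which proves (a).

For (b), let $\|\Phi\|_\cX=1$ and $\varrho=(N+1)/a$. On $|z|=\varrho$ we have $\|\Phi(z)\|_{(a)}\le e^{N+1}\varrho^{-\gamma}$. The Schwarz lemma then gives
\[
\|\Phi(z)\|_{(a)}\le(|z|/\varrho)^Ne^{N+1}\varrho^{-\gamma}\le e\varrho^{-\gamma}\qquad\text{for }|z|\le\varrho/e .
\]
In the strip $|\im z|\le1/a$ we also have $\|\Phi(z)\|_{(a)}\le e|z|^{-\gamma}$. Hence $\|\Phi(z)\|_{(a)}\lesssim(|z|+\varrho)^{-\gamma}$ in that strip. Cauchy's estimate on the circle $|z-k|=1/a$ bounds the derivative.
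\end{proof}

\subsection{The operator of successive approximations}

We need to solve $(\Delta+k^2)\Psi=-V\Phi$ within $\cX$. The resolvent has the right growth in each half-plane, but it jumps across the real axis. We cancel the jump with a solution of the homogeneous equation, treating one dyadic piece of $V$ at a time.

Let $W\in L^p$ vanish outside $B_a$, $0<a\le1$, and let $\Phi\in\cX$. Define operators on $L^2(S)$ by
\[
Z(\kappa)=b_n\sgn(\kappa)|\kappa|^{n-2}E(\kappa)^*W\Phi(\kappa),\qquad
\Gamma(k)=\int_\R\frac{Z(\kappa)}{\kappa-k}\,d\kappa\quad(k\notin\R),
\]
and set
\begin{equation}\label{Gdef}
(\cG_W\Phi)(k)=R(\pm k)W\Phi(k)-E(k)\Gamma(k),\qquad\pm\im k>0 .
\end{equation}

\begin{lemma}\label{lem-G}
Let $\Phi\in\cX_N$, $\Psi=\cG_W\Phi$ and $\mu=a^\delta\|W\|_{L^p}\|\Phi\|_\cX$.
\begin{enumerate}[(a)]
\item $\Psi$ extends to an element of $\cX$, and $\|\Psi\|_\cX\lesssim(N+1)^{-\delta/2}\ell(a)\mu$.
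\item For real $k\ne0$ we have $\Psi(k)=R(k)W\Phi(k)-E(k)\Gamma(k+i0)$, and so $(\Delta+k^2)\Psi(k)=-W\Phi(k)$. For $k\ge1$, $\|\Gamma(k+i0)\|\lesssim\ell(a)\mu(1+ak)^{-\delta/4}$.
\item If $g\in L^2(S)$, $m\geq0$ is an integer and $\Phi(k)g=O(k^m)$, then $\Psi(k)g=O(k^m)$. In particular $\Psi\in\cX_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\mu_N=(N+1)^{-\delta/2}\mu$.

\emph{Step 1: the Cauchy integral.} Since $\gamma\ge\delta/2$, \eqref{local} gives for real $\kappa$
\begin{equation}\label{localN}
\|\Phi(\kappa)\|_{(a)}+a^{-1}\|\Phi'(\kappa)\|_{(a)}\lesssim(N+1)^{-\delta/2}a^\gamma(1+a|\kappa|)^{-\gamma+\delta/2}\|\Phi\|_\cX .
\end{equation}
Combine this with \eqref{local} for $E$, H\"older's inequality, and $2\gamma=n-2+\delta$. For $z(s)=Z(s/a)$ we find
\begin{equation}\label{zbound}
\|z(s)\|+\|z'(s)\|\lesssim\mu_N(1+|s|)^{-\delta/2},\qquad s\neq0 .
\end{equation}
If $n\ge3$, then $z$ is Lipschitz on $\R$. If $n=2$, then $z-z(0+)\sgn$ is.

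Let $\zeta=ak$ and $s_0=\re\zeta$, so that $\Gamma(k)=\int z(s)(s-\zeta)^{-1}ds$. By \eqref{zbound}, the region $|s-s_0|>1$ contributes $\lesssim\mu_N(1+|s_0|)^{-\delta/4}$. If $n\geq3$ or $|s_0|>1$, the region $|s-s_0|\le1$ obeys the same bound: subtract $z(s_0)$ and use $|\int_{|s-s_0|\le1}(s-\zeta)^{-1}ds|\le\pi$. If $n=2$ and $|s_0|\le1$, first remove $z(0+)\sgn(s)$, whose contribution is $\lesssim\mu_N\ell(|\zeta|)$ by direct integration. Therefore
\begin{equation}\label{Gammabound}
\|\Gamma(k)\|\lesssim\mu_N\,\ell(a|k|)\,(1+a|\re k|)^{-\delta/4}.
\end{equation}
By the Plemelj--Privalov theorem, $\Gamma$ extends continuously to $\R\setminus\{0\}$ from either side, with $\Gamma(k+i0)-\Gamma(k-i0)=2\pi iZ(k)$. Since $\ell(a|k|)\le\ell(a)\ell(|k|)$, the bound in (b) follows.

\emph{Step 2: analytic continuation.} By \eqref{stone}, the two boundary values of \eqref{Gdef} at a real $k\neq0$ differ by
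\[
(R(k)-R(-k))W\Phi(k)-2\pi iE(k)Z(k)=0 .
\]
So $\Psi$ is holomorphic in $\C\setminus\{0\}$, and (b) holds. By \eqref{green} and \eqref{Gammabound}, $\Psi$ grows at most like $|k|^{-\delta/2}$ at the origin, so it is entire. From $Z(-\kappa)=-JZ(\kappa)J$ we get $\Gamma(-k)=J\Gamma(k)J$, and then $\Psi(-k)=\Psi(k)J$.

\emph{Step 3: growth.} For real $k$, \eqref{Rbound} and \eqref{localN} give
\[
|k|^\gamma\|R(k)W\Phi(k)\|_{(2)}\lesssim\mu_N(1+a|k|)^{-\delta/2}.
\]
Also, $|k|^\gamma\|E(k)\|_{(2)}\,\ell(|k|)\lesssim1$ by \eqref{local}. Together with \eqref{Gammabound}, this proves for real $k$ that
\begin{equation}\label{gain}
|k|^\gamma\big\|e^{-|x||\im k|}\Psi(k)\big\|_{(2)}\lesssim\mu_N\,\ell(a)\,(1+a|k|)^{-\delta/4}.
\end{equation}
For $\tau=\im k\ge0$, the triangle inequality gives $e^{-\tau|x|}e^{-\tau|x-y|}\le e^{-\tau|y|}$. Hence, by \eqref{green}, \eqref{Gammabound} and $\Phi\in\cX$, the function $k^\gamma(1-iak)^{\delta/4}e^{ik|x|}\Psi(k)$ is polynomially bounded in the upper half-plane. The Phragm\'en--Lindel\"of theorem and parity extend \eqref{gain} to all $k\in\C$. This proves (a).

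\emph{Step 4: the zero at the origin.} Let $m\geq1$, $\Phi(k)g=O(k^m)$, and $\Psi(k)g=\sum_{\nu\ge0}k^\nu\psi_\nu$. Since $Z(\kappa)g=O(|\kappa|^m)$, we may write
\[
\Gamma(k)g=\sum_{\nu<m}k^\nu\int_\R\frac{Z(\kappa)g}{\kappa^{\nu+1}}\,d\kappa+k^m\int_\R\frac{Z(\kappa)g}{\kappa^m(\kappa-k)}\,d\kappa .
\]
Call the first sum $Q(k)$. For $k=i\tau$ with $\tau\downarrow0$, the last term is $O(\tau^m\log(1/\tau))$, and $R(k)W\Phi(k)g=O(\tau^{m-\delta/2})$ by \eqref{green}. Thus
\[
\Psi(i\tau)g=-E(i\tau)Q(i\tau)+o(\tau^{m-1}).
\]
Expanding the exponential in $E$ shows that, for $\nu<m$, the coefficient $\psi_\nu$ is a polynomial in $x$ of degree at most $\nu$.

On the other hand, Cauchy's estimate on $|k|=1/r$ and \eqref{gain} give
\[
\|\psi_\nu\|_{L^q(B_r)}=O\big(r^{\nu+n/q+\delta/4}\big)\qquad\text{as }r\to0 .
\]
A nonzero polynomial of degree at most $\nu$ has $L^q(B_r)$ norm at least a positive multiple of $r^{\nu+n/q}$ for small $r$. Hence $\psi_\nu=0$ for $\nu<m$, which is (c).
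\end{proof}

Now put $\cG_V=\sum_j\cG_{V_j}$. By Lemma~\ref{lem-G}, there is $C_0=C_0(n,p)$ such that
\begin{equation}\label{small}
\|\cG_V\|_{\cX_N\to\cX_N}\le C_0(N+1)^{-\delta/2}[V]_p ,
\end{equation}
and $\cG_V$ has property (c) of that lemma.

For real $k$, \eqref{local} gives $\|V_j\Phi(k)g\|_{L^{q'}}\lesssim a_j^\gamma\|V_j\|_{L^p}\|\Phi\|_\cX\|g\|$. By H\"older's inequality, the dual of \eqref{sob}, and $\gamma\ge\delta/2$, the series $\sum_jV_j\Phi(k)g$ converges absolutely in $L^1$ and in $H^{-1}(\R^n)$, with
\begin{equation}\label{source}
\|V\Phi(k)g\|_{L^1}+\|V\Phi(k)g\|_{H^{-1}(\R^n)}\lesssim[V]_p\|\Phi\|_\cX\|g\|_{L^2(S)} .
\end{equation}
Consequently $(\Delta+k^2)\cG_V\Phi=-V\Phi$ in $B_2$ for real $k\neq0$.

\subsection{Convergence for coefficients of any size}

If $C_0[V]_p<1$, the series $\sum_m\cG_V^mE$ converges and solves our equation. In general we use such a series only for the part of $V$ near the center. For the rest we create a zero of high order, so that \eqref{small} applies.

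Call $\Phi\in\cX$ \emph{admissible} if $\Phi(k)Y=O(k^l)$ for every $l$ and every spherical harmonic $Y$ of degree $l$. The function $E$ is admissible, because $Y$ is orthogonal on $S$ to all polynomials of degree less than $l$.

\begin{lemma}\label{lem-series}
There is an admissible $\Phi\in\cX$ such that $(\Delta+k^2+V)\Phi(k)=0$ in $B_2$ for real $k\ne0$, and
\begin{equation}\label{form}
\Phi-E=\cG_{V_{\rm in}}\Phi_0+\cG_V\Phi_1+k^{-N}\cG_V\Phi_2 .
\end{equation}
Here $V_{\rm in}=\sum_{j\ge j_0}V_j$ for some $j_0$, $N$ is even, $\Phi_0\in\cX$, and $\Phi_1,\Phi_2\in\cX_N$.
\end{lemma}

\begin{proof}
Choose $j_0$ and an even $N\ge2$ so that
\[
C_0[V_{\rm in}]_p\le\tfrac12,\qquad C_0(N+1)^{-\delta/2}[V]_p\le\tfrac12 ,
\]
and let $\rho=a_{j_0}$. The series $\Phi_0=\sum_{m\ge0}\cG_{V_{\rm in}}^mE$ converges in $\cX$. Its sum is admissible by Lemma~\ref{lem-G}(c), and $\Phi_0=E+\cG_{V_{\rm in}}\Phi_0$. Therefore
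\begin{equation}\label{resid}
(\Delta+k^2+V)\Phi_0=VF,\qquad F=\mathbf 1_{\{|x|>\rho\}}\Phi_0 .
\end{equation}

Let $\chi_0$ be the Fourier transform of an even function in $C_c^\infty(-\rho,\rho)$ with integral $1$. Let $\chi$ be the product of $\chi_0$ with the Taylor polynomial of order $N-1$ of $1/\chi_0$ at $0$. Then $\chi$ is even and entire, and
\[
\chi(k)=1+O(k^N),\qquad|\chi(k)|\le C_m(1+|k|)^{-m}e^{\rho|\im k|}\quad\text{for every }m .
\]
Let $P(k)$ be the Taylor polynomial of order $N-1$ of $F$ at $k=0$, and put
\[
F_1=F-\chi P,\qquad F_2=k^N\chi P,\qquad\text{so that}\quad F=F_1+k^{-N}F_2 .
\]
The values of $P(k)$ vanish on $B_\rho$, so the weight $e^{-|x||\im k|}$ absorbs the growth of $\chi$. Parity is preserved because $\chi$ and $N$ are even. Hence $F_1,F_2\in\cX_N$. For $Y$ of degree $l$ we also have $F_1Y=O(k^l)$ and $F_2Y=O(k^{N+l})$.

By \eqref{small}, the series $\Phi_i=\sum_{m\ge0}\cG_V^mF_i$ converges in $\cX_N$ for $i=1,2$. Since $\Phi_i=F_i+\cG_V\Phi_i$,
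\begin{equation}\label{corr}
(\Delta+k^2+V)\cG_V\Phi_i=-VF_i .
\end{equation}
As $\cG_V\Phi_2\in\cX_N$, the function $k^{-N}\cG_V\Phi_2$ is entire and belongs to $\cX$. By Lemma~\ref{lem-G}(c), both this function and $\cG_V\Phi_1$ are admissible. By \eqref{resid} and \eqref{corr}, $\Phi=\Phi_0+\cG_V\Phi_1+k^{-N}\cG_V\Phi_2$ has all the stated properties.
\end{proof}

\subsection{Recovering the transformation}

Let $\hat w(\xi)=\int e^{-i\xi\cdot x}w(x)\,dx$ be bounded and rapidly decreasing. Write $w_k(\theta)=\hat w(k\theta)$ and $\langle k\rangle=(1+k^2)^{1/2}$. Then
\[
w=(2\pi)^{-n}\int_0^\infty E(k)w_k\,k^{n-1}dk,\qquad
\|w\|_{H^s(\R^n)}^2=(2\pi)^{-n}\int_0^\infty\langle k\rangle^{2s}\|w_k\|^2_{L^2(S)}k^{n-1}dk .
\]
With $\Phi$ from Lemma~\ref{lem-series}, define
\begin{equation}\label{Ldef}
\cL w=(2\pi)^{-n}\int_0^\infty\big(\Phi(k)-E(k)\big)w_k\,k^{n-1}dk .
\end{equation}
The integral converges in $L^q(B_2)$. To bound its high-frequency part we need one more lemma.

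\begin{lemma}\label{lem-high}
Let $\Phi\in\cX$ be arbitrary, and let $W$, $a$, $\mu$ be as in Lemma~\ref{lem-G}. For $k_0\ge1$ and $s\in\{0,1\}$,
\[
\Big\|\int_{k_0}^\infty(\cG_W\Phi)(k)w_k\,k^{n-1}dk\Big\|_{H^s(B)}\lesssim\ell(a)\,\mu\,(1+ak_0)^{-\delta/4}\|w\|_{H^s(\R^n)} .
\]
\end{lemma}

\begin{proof}
Normalize $\|W\|_{L^p}=\|\Phi\|_\cX=1$, so that $\mu=a^\delta$, and use the formula in Lemma~\ref{lem-G}(b). The term containing $E(k)\Gamma(k+i0)$ obeys the estimate by Plancherel's theorem and the bound on $\Gamma$. It remains to treat
\[
v=\int_{k_0}^\infty R(k)W\Phi(k)w_k\,k^{n-1}dk\in L^q(\R^n).
\]
Let $A=|W|^{1/2}$, so that $\|Af\|_{L^2}\le\|f\|_{L^q(B_a)}$. Put $h(k)=k^{n-2}\|A\Phi(k)w_k\|_{L^2}$. By \eqref{local},
\begin{equation}\label{hbound}
h(k)\lesssim k^{n-2}(k+1/a)^{-\gamma}\|w_k\|,\qquad
\int_{k_0}^\infty\langle k\rangle^{2s}h(k)^2k\,dk\lesssim(k_0+1/a)^{-\delta}\|w\|_{H^s}^2 .
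\end{equation}

Let $\varphi$ be a Schwartz function. We have $e^{it\Delta}\varphi=(2\pi)^{-n}\int_0^\infty e^{-itk^2}E(k)\varphi_k\,k^{n-1}dk$. Plancherel's theorem in the variables $t$ and $k^2$, together with \eqref{local} for $E$, gives
\[
\int_\R\|Ae^{it\Delta}\varphi\|_{L^2}^2dt\lesssim\int_0^\infty\|AE(k)\varphi_k\|_{L^2}^2\,k^{2n-3}dk\lesssim a^\delta\|\varphi\|_{L^2}^2 .
\]
For $\eta>0$, $(-\Delta-k^2-i\eta)^{-1}\varphi=i\int_0^\infty e^{itk^2-\eta t}e^{it\Delta}\varphi\,dt$. Applying Plancherel's theorem again, and Fatou's lemma as $\eta\to0$, we obtain the smoothing estimate
\begin{equation}\label{smooth}
\int_0^\infty\|AR(k)\varphi\|_{L^2}^2\,k\,dk\lesssim a^\delta\|\varphi\|_{L^2}^2 .
\end{equation}
Since $G_k$ is even,
\begin{equation}\label{dual}
\Big|\int v\varphi\,dx\Big|\le\int_{k_0}^\infty h(k)\,\|AR(k)\varphi\|_{L^2}\,k\,dk .
\end{equation}
By Cauchy--Schwarz, \eqref{hbound} and \eqref{smooth}, $\|v\|_{L^2}\lesssim a^\delta(1+ak_0)^{-\delta/2}\|w\|_{L^2}$. This settles $s=0$.

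For $s=1$, replace $\varphi$ in \eqref{dual} by $\langle D\rangle\varphi$, where $\langle D\rangle=(1-\Delta)^{1/2}$, and use
\[
R(k)\langle D\rangle\varphi=\langle k\rangle R(k)\varphi+\varphi^{(k)},\qquad\varphi^{(k)}=(\langle D\rangle+\langle k\rangle)^{-1}\varphi .
\]
The first term is handled as before, with $s=1$ in \eqref{hbound}. For the second, note that $\|\varphi^{(k)}\|_{H^1}\le\|\varphi\|_{L^2}$ and $\|\varphi^{(k)}\|_{H^{1-\delta/2}}\le k^{-\delta/2}\|\varphi\|_{L^2}$. Use \eqref{sob} when $k\le1/a$, and the embedding $H^{1-\delta/2}(\R^n)\subset L^q(\R^n)$ when $k>1/a$. This gives
\[
\|A\varphi^{(k)}\|_{L^2}\lesssim\ell(a)^{1/2}(k+1/a)^{-\delta/2}\|\varphi\|_{L^2}.
\]
By the first bound in \eqref{hbound} and Cauchy--Schwarz, this term contributes
\[
\lesssim\ell(a)^{1/2}\Big(\int_{k_0}^\infty k^{n-3}(k+1/a)^{-2\gamma-\delta}dk\Big)^{1/2}\|w\|_{H^1}\|\varphi\|_{L^2}.
\]
Finally, since $k_0\geq1$, the last integral equals
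\[
a^{2\delta}\int_{ak_0}^\infty t^{n-3}(1+t)^{2-n-2\delta}dt\lesssim a^{2\delta}\ell(a)(1+ak_0)^{-2\delta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $\Phi$ be as in Lemma~\ref{lem-series} and $\Psi=\Phi-E$. Constants $C$ may now depend on $V$.

\emph{Boundedness.} Split the integral \eqref{Ldef} at $k_0\ge1$, writing $\cL=\cL_{\le k_0}+\cL_{>k_0}$. For $0<k\le k_0$ we have $\Delta\Psi(k)g=-k^2\Psi(k)g-V\Phi(k)g$ in $B_2$. By \eqref{local}, \eqref{source} and interior elliptic regularity, $\|\Psi(k)g\|_{H^1(B)}\le C(k_0)\|g\|$. Hence $\cL_{\le k_0}$ is bounded from $H^{-1}(\R^n)$ to $H^1(B)$.

Next apply Lemma~\ref{lem-high} to each dyadic piece of the three terms in \eqref{form}. In the last term, absorb the factor $k^{-N}\mathbf 1_{\{k\geq k_0\}}\le1$ into $w_k$. For $s=0,1$ this gives
\begin{equation}\label{tail}
\|\cL_{>k_0}\|_{H^s(\R^n)\to H^s(B)}\le C\sum_j\ell(a_j)a_j^\delta\|V_j\|_{L^p}(1+a_jk_0)^{-\delta/4}.
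\end{equation}
So $\cL$ is bounded from $H^s(\R^n)$ to $H^s(B)$. The right side of \eqref{tail} tends to zero as $k_0\to\infty$, by dominated convergence. With Rellich's theorem, it follows that $\cL$ is compact on the subspace of $H^s(\R^n)$ of functions supported in $\overline{B_2}$.

\emph{Triangularity.} Fix $0<r\le1$ and $\zeta\in C_c^\infty(B_r)$. Let $Y$ be a real spherical harmonic of degree $l$ and norm $1$, and let $P_Y$ be the homogeneous polynomial of degree $l$ that extends it. Since $\Psi\in\cX$ is admissible and $JY=(-1)^lY$,
\[
\int\zeta\,\Psi(k)Y\,dx=k^l\psi(k),
\]
where $\psi$ is even and entire, and $|\psi(k)|\le Ce^{r|\im k|}$.

Take $w(y)=w^0(|y|)Y(y/|y|)$ with $w^0\in C_c^\infty(r,\infty)$. Each $w_k$ is a multiple of $Y$, and so
\[
\int\zeta\,\cL w\,dx=(2\pi)^{-n}\int_{\R^n}\psi(|\xi|)P_Y(\xi)\,\hat w(\xi)\,d\xi .
\]
The function $\psi(\sqrt{\xi\cdot\xi})P_Y(\xi)$ is entire on $\C^n$. Since $|\im\sqrt{\xi\cdot\xi}|\le|\im\xi|$, it is bounded by $C(1+|\xi|)^le^{r|\im\xi|}$. By the Paley--Wiener--Schwartz theorem, it is the Fourier transform of a distribution supported in $\overline{B_r}$. The integral therefore vanishes.

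Finite sums of such $w$ are dense in $L^2(\R^n\setminus B_r)$. Thus $w=0$ on $B_r$ implies $\cL w=0$ on $B_r$. The case $r=1$ shows that $(\cL w)|_B$ depends only on $w|_B$. Using extensions supported in $B_2$, we conclude that $\cL$ defines a Volterra operator on $L^2(B)$ that is also compact on $H^1(B)$.

\emph{The kernel equation.} For $w\in C_c^\infty(\R^n)$ we have $(I+\cL)w=(2\pi)^{-n}\int_0^\infty\Phi(k)w_k\,k^{n-1}dk$. By \eqref{source}, we may apply $\Delta+V$ under the integral sign. This multiplies the integrand by $-k^2$, and $-k^2w_k=(\Delta w)_k$. So \eqref{inter} holds.

\emph{Remaining assertions.} If $V\in L^p$, the right side of \eqref{tail} is at most $Ck_0^{-\delta/4}$. Splitting $\hat w$ into dyadic annuli then shows that $\cL$ is bounded from $H^{s-\delta/8}(\R^n)$ to $H^s(B)$ for $s=0,1$. By interpolation the same holds for $s=1/2+\delta/16$, which gives the stated bound after extending $w$ by zero. If $V$ is radial, every step of the construction commutes with rotations. Finally, since $V$ is real, we may replace $\cL$ by $w\mapsto\frac12(\cL w+\overline{\cL\bar w})$. This operator is real and has all the properties above.
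\end{proof}

The proof of Theorem~\ref{th-main} is now complete.

\section{Sharpness of the conditions on the coefficient}\label{sec-sharp}

\begin{proof}[Proof of Theorem~\ref{th-nec}]
Fix $z>C_\lambda$. By \eqref{hardy} and the Lax--Milgram theorem, there is a unique $\phi\in H^1(B)$ with
\[
(\epsilon\Delta+\lambda)\phi=z\phi,\qquad\phi|_S=1 .
\]
It is radial by uniqueness, and testing with its negative part shows that $\phi\ge0$. On $(0,1)$ it is a $C^1$ solution of a linear second-order equation with locally integrable coefficients. Any zero would be a double zero, so $\phi>0$ there.

By \eqref{hardy} and Cauchy--Schwarz, $\lambda\phi\in L^1(B)$. Integrating the equation once gives
\begin{equation}\label{ode}
\epsilon\phi'(r)=z\,r^{1-n}\int_0^r\phi\,\rho^{n-1}d\rho-M(r),\qquad M(r)=r^{1-n}\int_0^r\lambda\phi\,\rho^{n-1}d\rho\ge0 .
\end{equation}
There is no constant of integration, since a term $r^{1-n}$ in $\phi'$ would contradict $\phi\in H^1(B)$.

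By hypothesis, $w=T\phi$ satisfies $\epsilon\Delta w=(z+c)w$, so $w$ is bounded on $B_{1/2}$. Since $T^{-1}$ is triangular, $\phi=T^{-1}(\mathbf 1_{B_r}w)$ on $B_r$. Hence
\begin{equation}\label{avg}
\|\phi\|_{L^2(B_r)}\le\|T^{-1}\|\,\|w\|_{L^2(B_r)}\le Cr^{n/2},\qquad r\le\tfrac12 .
\end{equation}
The first term on the right of \eqref{ode} is therefore $O(r)$. As $M\ge0$, the limit $\phi(0+)$ exists in $[0,\infty]$. It is finite by \eqref{avg}, and so $\int_0^{1/2}M(r)\,dr<\infty$.

If $\phi(0+)$ were zero, \eqref{ode} would give $\sup_{(0,r)}\phi\le(zr^2/\epsilon)\sup_{(0,r)}\phi$, which is impossible for small $r$. Thus $\phi$ has a positive lower bound on $(0,1/2]$. By Tonelli's theorem,
\[
\int_0^{1/2}\lambda(\rho)\,\rho^{n-1}\int_\rho^{1/2}r^{1-n}\,dr\,d\rho<\infty .
\]
For $\rho\le1/4$, the inner integral is comparable to $\rho^{2-n}\ell(\rho)$. Since $\lambda\in L^1(B)$, \eqref{kato} follows.
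\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In (a), necessity is Theorem~\ref{th-nec}. For sufficiency, monotonicity gives
\[
\ell(a_j)a_j^{2-n/p}\|\lambda\|_{L^p(\Omega_j)}\lesssim\ell(a_j)a_j^2\,\lambda(a_j/2)\lesssim\int_{a_j/4}^{a_j/2}\lambda(r)\,r\,\ell(r)\,dr .
\]
So \eqref{kato} implies $[\lambda]_p<\infty$, and Theorem~\ref{th-main} applies.

For (b), take
\[
\lambda(r)=\frac{\kappa}{r^2\log^\alpha(e/r)},\qquad\alpha=2\ \ (n=2),\qquad\alpha=1\ \ (n\ge3).
\]
Then $\lambda\in L^{n/2}(B)$, because $\alpha n/2>1$. For small $\kappa>0$, \eqref{hardy} follows by extending $v$ to $H^1_0(B_2)$ and applying Hardy's inequality if $n\ge3$, or its logarithmic version
\[
\int_{B_e}\frac{v^2}{|x|^2\log^2(e/|x|)}\,dx\le4\int_{B_e}|\nabla v|^2dx,\qquad v\in H_0^1(B_e),
\]
if $n=2$. The integral in \eqref{kato} equals $\kappa\int_0^1\frac{dr}{r\log(e/r)}=\infty$. By Theorem~\ref{th-nec}, no transformation exists.
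\end{proof}

\section{Conclusion}\label{sec-concl}

On a disk or ball actuated on its whole boundary, backstepping in the radial direction requires neither symmetry nor boundedness of the reaction coefficient. It applies to every real coefficient in $L^p$ with $p>n/2$, at any decay rate, and it can fail for $p=n/2$. For nonnegative, nonincreasing radial coefficients satisfying \eqref{hardy}, the exact condition is \eqref{kato}.

Several questions are not settled here. We have not estimated the overshoot constant in \eqref{decay}, nor designed an observer. The construction uses convergent series, but their numerical evaluation has not been studied. Finally, we do not know whether monotonicity can be dropped from Corollary~\ref{cor}(a), or what the exact condition is for coefficients without symmetry.

\end{document}
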